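\documentclass[3p,times,preprint]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\K}{{\sf K}}
\newcommand{\softO}{\tilde{O}}
\newcommand{\Tr}{\mathrm{T}}
\newcommand{\cost}{\mathsf{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\begin{document}

\begin{frontmatter}

\title{On computing the product of matrices in arithmetic progression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $B$ and $C$ be $n\times n$ matrices over a field of characteristic zero. We give a randomized algorithm that computes
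$(B+C)(B+2C)\cdots(B+nC)$ in $O(n^{\omega}\log n)$ field operations, where $O(n^{\omega})$, with $\omega>2$, is the cost of
one matrix product. Baby steps and giant steps need about $n^{\omega+1/2}$ operations.
More generally, over any field, the values of a polynomial matrix of degree~$\delta\ge1$ at $N$ distinct points in arithmetic or
geometric progression are multiplied in $\softO(n^{\omega}\delta+n^{\omega-1/2}\sqrt{N\delta})$ operations.
Up to logarithmic factors, this divides the Chudnovsky bound for matrix factorials by $\sqrt n$ for every $N\ge n\delta$.
The algorithm is Monte Carlo, and Las Vegas when the product is invertible. A variant, which is always Las Vegas, gives the first $N$ terms
of a solution of the associated recurrence in $\softO(n^{\omega}\delta+n^{\omega-1}N)$ expected operations.

We obtain these bounds by showing that the compression in Villard's division-free determinant algorithm remains possible when
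the parameter of the matrix moves at each Krylov step. The projected sequence has low rank across every point
in time and low degree along every diagonal, and the two properties are used in turn to extend it.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\K$ be a field, and let $A\in\K[x]^{n\times n}$ have degree at most $\delta\ge1$. The recurrence $v_{k+1}=A(k)v_k$ is solved
by the \emph{matrix factorial} $A(N-1)\cdots A(1)A(0)$. For a constant matrix this is a power, and repeated squaring gives it
in $O(n^{\omega}\log N)$ operations, where $O(n^\omega)$ is the cost of one matrix product. Once $A$ depends on~$x$,
the two halves of the product differ and squaring is not available.

The standard substitute is the baby steps/giant steps method of Chudnovsky and Chudnovsky~\cite{ChCh88}, which extends
Strassen's algorithm for~$N!$~\cite{Str77}. A product of $\ell$ consecutive factors is expanded as a polynomial matrix, and
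then evaluated at $N/\ell$ points. Bostan, Gaudry and Schost~\cite{BGS07} save logarithmic factors by working with values throughout.
Bostan and Yurkevich~\cite{BoYu23} treat products along a geometric progression. With $\ell\approx\sqrt{N/\delta}$
as in~\cite[Section~3.4]{BoYu23}, the cost for $N\ge\delta$ is
\begin{equation}\label{eq:old}
\softO\bigl(n^{\omega}\sqrt{N\delta}\bigr),
\end{equation}
where $\softO$ omits powers of $\log(nN\delta)$. Matrix factorials are a basic tool for point counting~\cite{BGS07,Har07},
for $p$-curvatures~\cite{BCS14} and for polynomial solutions of recurrences~\cite{BCCS06}. Savings in the dimension are known for matrices of special
shape, see for instance~\cite[Section~5]{Best18}. For dense matrices we know of no improvement to the dependence on~$n$ in~\eqref{eq:old}.
The product of $n$ values of a pencil thus costs about~$n^{\omega+1/2}$.

There is a similar gap when all the vectors $v_1,\ldots,v_N$ are wanted. For constant $A$ and $N=n$, Keller-Gehrig's
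algorithm~\cite{KeGe85} needs $O(n^{\omega}\log n)$ operations (see also~\cite{NPV24}). For polynomial coefficients of bounded degree one unrolls
the recurrence in $O(n^2N)$ operations. This is also the bound recorded in~\cite[Table~1]{BCOSSS07} for one series solution of a
differential system with such coefficients. One can do better by taking giant steps on the vector and then filling all the gaps simultaneously. This costs
$\softO(n^{1+\omega/2}\sqrt N+n^{\omega-1}N)$ for $N\ge n$, which is still $\softO(n^{(\omega+3)/2})$ for $N=n$.

Baby steps and giant steps were also, for a long time, behind the best bounds for the determinant without
divisions~\cite{Kal92,KaVi05}. Villard~\cite{Vil26} has recently removed them and reached $O(n^{\omega})$. His algorithm computes a
projected sequence $X^{\Tr}L(t)^kY$, $k<2n$, for a suitable pencil~$L(t)$, through $\log n$ successive compressions. It never forms a high power
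of $L(t)$, so that squaring plays no part in it. This suggests a question that does not seem to have been considered.
\emph{Does the compression need the same value of~$t$ in all the factors, or can $L(t)^k$ be replaced by $L(t+k-1)\cdots L(t+1)L(t)$?}

\subsection{Our result}\label{subsec:result}

We show that the parameter can move. Let $\sigma(x)=qx+h$ with $q,h\in\K$ and $q\ne0$, let $x_0\in\K$, and put $x_k=\sigma^k(x_0)$.
This covers arithmetic and geometric progressions. \emph{Throughout the paper, $x_0,\ldots,x_{N-1}$ are assumed to be pairwise distinct.} We write
\[
\Phi(a,b)=A(x_{a-1})\cdots A(x_{b+1})A(x_b),\qquad 0\le b\le a\le N,
\]
with $\Phi(b,b)=I$. Algorithm~\ref{alg:main} computes $\Phi(N,0)$ using
\begin{equation}\label{eq:new}
\softO\bigl(n^{\omega}\delta+n^{\omega-1/2}\sqrt{N\delta}\bigr)
\end{equation}
operations in~$\K$ (Theorem~\ref{thm:main}). It is randomized, of Monte Carlo type in general and of Las Vegas type when the product is invertible.
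No genericity is required, and some or all of the factors may be singular.

For $N\ge n\delta$, the bound~\eqref{eq:new} is~\eqref{eq:old} divided by $\sqrt n$. The gain does not rely on fast matrix multiplication.
With $\omega<2.38$~\cite{CoWi90}, the coefficient of $\sqrt N$ becomes subquadratic in~$n$.
For $\delta=1$ and $N\le n$, over a large enough field, the precise cost is $O(n^{\omega}\log n)$, as for an $n$-th power by repeated squaring.
In characteristic zero this is within a logarithmic factor of the cost of matrix multiplication, which reduces to the problem for every $N\ge2$. Indeed, the $N$-th power of the block
bidiagonal matrix with diagonal $(I,I,I)$ and superdiagonal $(B,C)$ has $\binom N2BC$ in its corner.

By transposing a variant of the algorithm, we also compute all the vectors $v_1,\ldots,v_N$ defined by $v_{k+1}=A(x_k)v_k+r_k$, for arbitrary
$v_0$ and $r_k$, in $\softO(n^{\omega}\delta+n^{\omega-1}N)$ expected operations (Theorem~\ref{thm:terms}). This algorithm is Las Vegas for every input.
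For bounded degree and $\omega<3$ it improves on the bounds above in the range $n\le N\ll n^{4-\omega}$, and for $N=n$ it matches Keller-Gehrig's bound.
Corollary~\ref{cor:ode} applies it to differential systems.

Unlike the algorithm of~\cite{Vil26}, ours uses divisions, zero tests and random choices. We do not know whether they can be avoided at the same cost.

\subsection{Block Krylov sequences along a progression}\label{subsec:krylov}

Let $n=md$. With projections of $m$ columns, Villard starts from $2d$ terms of the sequence $X^{\Tr}L(t)^kY$. He solves a block Hankel system
modulo $t^{4d}$, uses the resulting generating polynomial to reach $4d$ terms, and then drops half of the columns of $X$ and~$Y$. We take three ideas from
this scheme: the projections are nested, the sequence is extended before the block size is halved, and a degree bound keeps the terms exact.

In our setting the sequence is
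\begin{equation}\label{eq:Hk}
H_k(x)=X(\sigma^kx)\,A(\sigma^{k-1}x)\cdots A(\sigma x)A(x)\,Y(x),\qquad k\ge1,
\end{equation}
with projections $X\in\K[x]^{m\times n}$ and $Y\in\K[x]^{n\times m}$. The extension step of~\cite{Vil26} does not apply to it.
The linear systems are no longer block Hankel, and truncation modulo a power of~$x$ is not compatible with $x\mapsto x+1$.
Nor can we afford a homotopy to make the systems invertible, since a second variable would multiply the size of the data by about~$d$.

We look instead at the triangular array of values
\begin{equation}\label{eq:array}
H_{a-b}(x_b)=X(x_a)\,\Phi(a,b)\,Y(x_b),\qquad 0\le b<a<N.
\end{equation}
It has two properties. First, for any~$c$, the part $b<c\le a$ has rank at most~$n$, because it factors through the state at time~$c$.
This is the starting point of realization theory for time-varying systems~\cite{DeVe98}. Second, each diagonal $a-b=k$ lists the values
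of one polynomial of small degree. \emph{The rank property extends a band of the array away from the main diagonal, and the degree property
extends it along the diagonals.} Each extension supplies the entries that the next one needs.

Replacing operators by matrices of values is the principle of van der Hoeven's multiplication of differential operators~\cite{Hoe02}.
Alternating matrix products with extrapolation of values is the principle of~\cite{BGS07}, where it is applied without projections.

\subsection{Overview of the algorithm}\label{subsec:overview}

Replacing $A$ by $\diag(A,I)$, we make $n$ a power of two, which less than doubles the dimension. If $N<16\delta$ we evaluate the factors and
multiply them directly. Otherwise the algorithm goes through levels $d=1,2,4,\ldots$, with block size $m=n/d$.
The \emph{data of level~$d$} are the polynomials $H_1,\ldots,H_{3d-1}$ for the projections of that level, and four $n\times n$ matrices attached to the
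two ends of the product (Section~\ref{sec:transition}). They have size $O(n^2\delta)$ at every level. We write $\cJ_\ell$ for the list of the $H_k$ with $\ell<k<\ell+2d$.
This list is what is needed to jump over $\ell$ factors.

\begin{algo}{\em Matrix factorial}\label{alg:main}\hfill\\
{\em Input:} $A\in\K[x]^{n\times n}$ of degree at most $\delta$, with $n$ a power of two; $\sigma$, $x_0$, and $N\ge16\delta$; a finite set $S\subseteq\K$\\
{\em Output:} $\Phi(N,0)$, with the probability given in Theorem~\ref{thm:main}
\begin{enumerate}
\item\label{step:init} Draw $U,V\in S^{n\times n}$, which define all the projections. Set $d\leftarrow1$ and compute the data of level $1$.
\item\label{step:compress} While $d<n$ and $16\delta d\le N$: compute the data of level $2d$, and set $d\leftarrow2d$.
\hfill{\em $\triangleright$ Algorithm~\ref{alg:transition}}
\item\label{step:double} Set $\ell\leftarrow d$. While $12\delta\ell^2\le Nd$: compute $\cJ_{2\ell+d}$ from $\cJ_\ell$, and set $\ell\leftarrow2\ell+d$.
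\hfill{\em $\triangleright$ Lemma~\ref{lem:double}}
\item\label{step:cross} Go from time $0$ to time $N$ by jumps of lengths $\ell$ and $d$, and return $\Phi(N,0)$.
\hfill{\em $\triangleright$ Lemma~\ref{lem:cross}}
\end{enumerate}
\end{algo}

The algorithm rests on three ingredients.

\begin{description}
\item{\em (i) A splitting formula (Section~\ref{sec:split}).} A long product can be split at a time~$c$ using only projected quantities and a
generalized inverse of one $n\times n$ block of~\eqref{eq:array}. The formula takes the place of the generating polynomial, and allows for singular factors.
\item{\em (ii) Moving projections (Section~\ref{sec:proj}).} Constant projections fail already for $A=(x+1)I$, where they see a space of dimension at most~$m$.
Ours have degree less than~$d$, which is affordable since the terms of level~$d$ have degree $O(d\delta)$ anyway. Their values at any $d$ consecutive points
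are then unconstrained, and this makes the splitting formula valid with high probability for every~$A$.
\item{\em (iii) Many values from one product (Sections~\ref{sec:transition} and~\ref{sec:main}).} One application of the formula yields $d^2$ entries of the
array~\eqref{eq:array}. A level needs $O(d)$ diagonals at $O(d\delta)$ points, hence only $O(\delta)$ matrix products.
For the same reason, jumps of length~$\ell$ are prepared at level~$n$ with $O(\ell\delta/n)$ products, instead of $O(\ell\delta)$. Balancing this against
$N/\ell$ jumps gives the gain of~$\sqrt n$.
\end{description}

\subsection{Outline}

Section~\ref{sec:split} proves the splitting formula, and Section~\ref{sec:proj} shows that random moving projections meet its hypothesis.
The passage from one level to the next is the subject of Section~\ref{sec:transition}. Section~\ref{sec:main} treats the long jumps and proves the main theorem.
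Section~\ref{sec:terms} deals with all the terms of a solution.

\subsection{Preliminaries}\label{subsec:prelim}

We count arithmetic operations and zero tests in~$\K$, as well as independent uniform draws from a finite set $S\subseteq\K$.
If $\K$ has too few elements for the required~$S$, we work in an extension of logarithmic degree, which does not affect the $\softO$ bounds.
Logarithms are binary.

We fix a bilinear algorithm for $n\times n$ matrix products with cost $O(n^{\omega})$, where $2<\omega\le3$.
A \emph{generalized inverse} of a square matrix $M$ is a matrix $G$ with $MGM=M$. One can be computed in $O(n^{\omega})$ operations~\cite{IMH82}.

A polynomial of degree less than~$e$ can be evaluated at $p$ points in $O((e+p)\log^3(2e))$ operations, and interpolated from $e$ distinct points
in $O(e\log^3(2e))$ operations~\cite[Chapter~10]{GaGe13}. For fixed points these algorithms only perform linear operations on their input.
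All our polynomials have degree $O(N+\delta)$. We therefore put
\[
\Lambda=\log^3(2N\delta),\qquad \cost=n^{\omega}+n^2\Lambda,
\]
and express costs as multiples of~$\cost$. Any point $x_k$, and any power $x_k^e$ with $k,e\le N$, is obtained in $O(\log N)$ operations by repeated
squaring. This is always dominated by the evaluations at that point.

If the progression has a known period $P<N$, the product of its first $N$ factors is $\Phi(N\bmod P,0)\,\Phi(P,0)^{\lfloor N/P\rfloor}$.
This case therefore reduces to that of distinct points.

\section{Splitting a product at a cut}\label{sec:split}

In this section $n=md$, and the projections $X\in\K[x]^{m\times n}$ and $Y\in\K[x]^{n\times m}$ are arbitrary. The observability and controllability
matrices at time~$c$ are the $n\times n$ matrices
\[
\cO_c=\begin{bmatrix}X(x_c)\\ X(x_{c+1})\Phi(c+1,c)\\ \vdots\\ X(x_{c+d-1})\Phi(c+d-1,c)\end{bmatrix},\qquad
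\cC_c=\begin{bmatrix}\Phi(c,c-d)Y(x_{c-d})&\cdots&\Phi(c,c-1)Y(x_{c-1})\end{bmatrix},
\]
defined for $0\le c\le N-d$ and for $d\le c\le N$, respectively. Whenever the right-hand sides are defined, we let
\[
\cH(c',c)=\cO_{c'}\,\Phi(c',c)\,\cC_c,\qquad \cI_c=\cO_c\,\Phi(c,0),\qquad \cF_c=\Phi(N,c)\,\cC_c .
\]
By~\eqref{eq:array}, the first of these is a square block of the array:
\begin{equation}\label{eq:blocks}
\cH(c',c)=\bigl(H_{a-b}(x_b)\bigr)_{c'\le a<c'+d,\ \ c-d\le b<c}\,.
\end{equation}
In particular $\cH(c+\ell,c)$ is obtained by evaluating the list $\cJ_\ell$ at $x_{c-d},\ldots,x_{c-1}$.
The other two matrices link the array to the initial and the final time. The block rows of $\cI_c$ are the $X(x_a)\Phi(a,0)$ for $c\le a<c+d$, and the
block columns of $\cF_c$ are the $\Phi(N,b)Y(x_b)$ for $c-d\le b<c$.

A \emph{cut} is an integer $c$ with $d\le c\le N-d$. We call it \emph{good} if
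\begin{equation}\label{eq:good}
\im\Phi(c,c-d)\subseteq\im\cC_c\qquad\text{and}\qquad\ker\cO_c\subseteq\ker\Phi(c+d,c).
\end{equation}
This is weaker than controllability and observability, which may be out of reach when some factors are singular.
For a cut~$c$, we denote by $G_c$ any generalized inverse of $\cH(c,c)=\cO_c\cC_c$.

\begin{lemma}\label{lem:split}
Let $c$ be a good cut. For $0\le b\le c-d$ and $c+d\le a\le N$,
\begin{equation}\label{eq:split}
\Phi(a,b)=\Phi(a,c)\,\cC_c\;G_c\;\cO_c\,\Phi(c,b).
\end{equation}
Consequently, for $d\le b\le c-d$ and $c+d\le a\le N-d$ (each condition applying where the index occurs),
\begin{align}
\cH(a,b)&=\cH(a,c)\,G_c\,\cH(c,b),\label{eq:HH}\\
\cI_a&=\cH(a,c)\,G_c\,\cI_c,\label{eq:HI}\\
\cF_b&=\cF_c\,G_c\,\cH(c,b),\label{eq:FH}\\
\Phi(N,0)&=\cF_c\,G_c\,\cI_c.\label{eq:FI}
\end{align}
\end{lemma}
\begin{proof}
We have $\Phi(c,b)=\Phi(c,c-d)\Phi(c-d,b)$ and $\Phi(a,c)=\Phi(a,c+d)\Phi(c+d,c)$. By~\eqref{eq:good} there are thus matrices $P$ and $Q$
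with $\Phi(c,b)=\cC_cP$ and $\Phi(a,c)=Q\cO_c$. The right-hand side of~\eqref{eq:split} equals
\[
Q\,(\cO_c\cC_c)\,G_c\,(\cO_c\cC_c)\,P=Q\,\cO_c\cC_c\,P=\Phi(a,c)\,\Phi(c,b)=\Phi(a,b).
\]
For the four consequences, we either multiply~\eqref{eq:split} on the left by $\cO_a$ or take $a=N$, and we either multiply it on the right by $\cC_b$ or take $b=0$.
\end{proof}

\begin{lemma}\label{lem:certify}
If $\cH(c,c)$ is invertible, then the cut $c$ is good. The converse holds when $\Phi(N,0)$ is invertible.
\end{lemma}
\begin{proof}
The matrix $\cH(c,c)$ is invertible exactly when $\cO_c$ and $\cC_c$ are, and then~\eqref{eq:good} is trivial.
If $\Phi(N,0)$ is invertible, so are $\Phi(c,c-d)$ and $\Phi(c+d,c)$. In that case~\eqref{eq:good} says that $\cC_c$ is surjective and $\cO_c$ is injective.
\end{proof}

\section{The moving projections}\label{sec:proj}

From now on $n$ and $d\le n$ are powers of two, and $m=n/d$. Given $U,V\in\K^{n\times n}$, the projections of level~$d$ are
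\[
X_d(x)=E_d(x)\,U,\qquad Y_d(x)=V\,E_d(x)^{\Tr},\qquad\text{where}\quad
E_d(x)=I_m\otimes\begin{bmatrix}1&x&\cdots&x^{d-1}\end{bmatrix}\in\K[x]^{m\times n}.
\]
Thus the entries of $U$ are exactly the coefficients of~$X_d$, an arbitrary $m\times n$ matrix of degree less than~$d$, and likewise for $V$ and~$Y_d$.
The same two constant matrices serve at all levels. Polynomial vectors play a comparable role in the cyclic vector lemma for differential systems~\cite{Katz87}.

We use the notation of Section~\ref{sec:split} with $X=X_d$ and $Y=Y_d$, and add a superscript $(d)$ when two levels are involved.
For $d<n$, let $R_d(x)=I_{m/2}\otimes\begin{bmatrix}1&x^d\end{bmatrix}$.

\begin{lemma}\label{lem:nested}
For all $k\ge1$ we have $\deg H^{(d)}_k\le k\delta+2(d-1)$. If $d<n$, then $X_{2d}=R_dX_d$ and $Y_{2d}=Y_dR_d^{\Tr}$, and therefore
\[
H^{(2d)}_k(x)=R_d(\sigma^kx)\,H^{(d)}_k(x)\,R_d(x)^{\Tr}.
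\]
\end{lemma}
\begin{proof}
Composition with $\sigma$ preserves degrees, so that the bound is read on~\eqref{eq:Hk}. The identities follow from $E_{2d}=R_dE_d$.
\end{proof}

\begin{lemma}\label{lem:good}
Fix a level $d$ and a cut $c$. If the entries of $U$ and $V$ are drawn from~$S$, then $c$ is good with probability at least $1-2n/|S|$.
Hence all the cuts of all the levels are good with probability at least $1-2nN\log(2n)/|S|$.
\end{lemma}
\begin{proof}
For $1\le j\le d$, let $b_j=c-d+j-1$ and $\cV_j=\im\Phi(c,b_j)$. Since $\Phi(c,b)=\Phi(c,b+1)A(x_b)$, we have
\[
\im\Phi(c,c-d)=\cV_1\subseteq\cV_2\subseteq\cdots\subseteq\cV_d .
\]
The $j$-th block of $\cC_c$ consists of $m$ vectors of~$\cV_j$. The points $x_{b_1},\ldots,x_{b_d}$ are distinct, so that by interpolation
the values of $Y_d$ at these points can be prescribed freely. Every choice of $m$ vectors in each $\cV_j$ is therefore realized by some~$V\in\K^{n\times n}$.

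Let $j$ be the least index with $\dim\cV_j\le jm$. It exists because $dm=n$. For $i<j$ we have $\dim\cV_i>im$, so that we can choose
$m$ vectors in each of $\cV_1,\ldots,\cV_{j-1}$ in turn, keeping the whole family independent. These $(j-1)m$ vectors lie in~$\cV_j$, and at most
$m$ further vectors complete them to a basis of~$\cV_j$. For some~$V$, the first $j$ blocks of $\cC_c$ thus have rank $r=\dim\cV_j$.

One of the $r\times r$ minors of these blocks is then a nonzero polynomial in the entries of~$V$, of degree $r\le n$ (the empty minor is~$1$).
By the Schwartz--Zippel lemma~\cite{Sch80,Zip79}, it vanishes at a random~$V$ with probability at most $n/|S|$.
When it does not vanish, the first $j$ blocks span~$\cV_j$, which contains~$\cV_1$. This is the first condition in~\eqref{eq:good}.

For the second condition, let $\cV'_j$ be the row space of $\Phi(c+d-j,c)$. Then $\cV'_1\subseteq\cdots\subseteq\cV'_d$, and the $j$-th block of
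$\cO_c$ from the bottom consists of $m$ vectors of $\cV'_j$, which can be prescribed through~$U$. By the same argument, the row space of $\cO_c$
contains $\cV'_1$ except with probability at most $n/|S|$. As $\cV'_1$ contains the row space of $\Phi(c+d,c)$, the inclusion of kernels follows.

The last assertion is a union bound over $\log(2n)$ levels, each having at most $N$ cuts.
\end{proof}

\section{Transition from level $d$ to level $2d$}\label{sec:transition}

The data of level $d$ are
\[
H_1,\ldots,H_{3d-1}\in\K[x]^{m\times m}\qquad\text{and}\qquad\cI_0,\ \cI_d,\ \cF_{N-d},\ \cF_N\in\K^{n\times n}.
\]
They contain the lists $\cJ_0$ and $\cJ_d$. By~\eqref{eq:blocks}, they give access to $\cH(c,c)$ and $\cH(c+d,c)$ at any time~$c$, however far it is from the
points that were used to compute them.

\begin{lemma}\label{lem:init}
If $N\ge16\delta$, the data of level $1$ can be computed in $O(\delta\,\cost)$ operations.
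\end{lemma}
\begin{proof}
Here $X_1=U$ and $Y_1=V$. We evaluate $A$ at $x_0,\ldots,x_{3\delta+1}$, form the values of $H_1$ and $H_2$ at $x_0,\ldots,x_{3\delta}$ with $O(\delta)$ products, and interpolate.
The four remaining matrices are $U$, $UA(x_0)$, $A(x_{N-1})A(x_{N-2})V$ and $A(x_{N-1})V$.
\end{proof}

The transition widens the band of the array from $3d$ to $6d$ diagonals, over a stretch just long enough for interpolation.

\begin{algo}{\em Transition$(d)$} (Algorithm~\ref{alg:main}, Step~\ref{step:compress})\label{alg:transition}\hfill\\
{\em Input:} the data of level $d$, where $d<n$ and $16\delta d\le N$\\
{\em Output:} the data of level $2d$
\begin{enumerate}
\item\label{step:eval} Evaluate $H_1,\ldots,H_{3d-1}$ at $x_b$ for $0\le b<(10\delta+4)d$ and for $N-4d\le b<N-d$.\\
Compute $G_c$ for $c=d,2d,\ldots,(10\delta+4)d$ and for $c=N-2d,\,N-d$.
\item\label{step:extend} For $j=1,\ldots,10\delta$, and for $c=(j+1)d,\ldots,(j+4)d$ in steps of $d$:\\
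\hspace*{1em}$\cH(c+d,jd)\leftarrow\cH(c+d,c)\,G_c\,\cH(c,jd)$. \hfill{\em $\triangleright$ extension by rank}
\item\label{step:ends} For $c=d,\,2d$: $\cI_{c+d}\leftarrow\cH(c+d,c)\,G_c\,\cI_c$.\\
For $c=N-d,\,N-2d$: $\cF_{c-d}\leftarrow\cF_c\,G_c\,\cH(c,c-d)$. \hfill{\em $\triangleright$ the two ends}
\item\label{step:halve} For $0<k<6d$ and $0\le b<10\delta d$: $H^{(2d)}_k(x_b)\leftarrow R_d(x_{b+k})\,H_k(x_b)\,R_d(x_b)^{\Tr}$. \hfill{\em $\triangleright$ halving}\\
For $0\le a<4d$, multiply $X_d(x_a)\Phi(a,0)$ on the left by $R_d(x_a)$.\\
For $N-4d\le b<N$, multiply $\Phi(N,b)Y_d(x_b)$ on the right by $R_d(x_b)^{\Tr}$.
\item\label{step:interp} Interpolate $H^{(2d)}_1,\ldots,H^{(2d)}_{6d-1}$. \hfill{\em $\triangleright$ extension by degree}
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:transition}
Algorithm~\ref{alg:transition} uses $O(\delta\,\cost)$ operations. It is correct if the cuts of Step~\ref{step:eval} are good at level~$d$.
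\end{lemma}
\begin{proof}
Since $(10\delta+6)d\le16\delta d\le N$, all the matrices in the algorithm are defined. By~\eqref{eq:blocks}, Step~\ref{step:eval} provides
those of the form $\cH(c,c)$ or $\cH(c+d,c)$ that are needed. Step~\ref{step:extend} is correct by~\eqref{eq:HH}, because $jd\le c-d$.
Step~\ref{step:ends} is correct by~\eqref{eq:HI} and~\eqref{eq:FH}.

We check that the operands of Step~\ref{step:halve} are available. Let $0\le b<10\delta d$, and define $j$ by $(j-1)d\le b<jd$.
For $k<3d$ the value $H_k(x_b)$ comes from Step~\ref{step:eval}. For $3d\le k<6d$ we have $(j+2)d\le b+k<(j+6)d$, so that $H_k(x_b)$
is a block of $\cH(id,jd)$ for some $i$ with $j+2\le i\le j+5$. These are the matrices of Step~\ref{step:extend}.
The other operands are the blocks of $\cI_0,\cI_d,\cI_{2d},\cI_{3d}$ and of $\cF_{N-3d},\cF_{N-2d},\cF_{N-d},\cF_N$.

By Lemma~\ref{lem:nested}, Step~\ref{step:halve} produces the stated values of $H_k^{(2d)}$, and the blocks of
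$\cI^{(2d)}_0$, $\cI^{(2d)}_{2d}$, $\cF^{(2d)}_{N-2d}$ and $\cF^{(2d)}_N$. For $k<6d$ the same lemma gives
$\deg H_k^{(2d)}<6d\delta+4d\le10\delta d$, so that Step~\ref{step:interp} recovers these polynomials exactly.

The algorithm computes $O(\delta)$ products and generalized inverses of $n\times n$ matrices. It evaluates or interpolates $O(dm^2)$ scalar polynomials
of degree $O(d\delta)$ at $O(d\delta)$ points, which costs $O(d^2m^2\delta\Lambda)=O(n^2\delta\Lambda)$.
As $R_d$ has two nonzero entries in each row, Step~\ref{step:halve} costs $O(n^2\delta)$.
\end{proof}

\section{Matrix factorial}\label{sec:main}

After Step~\ref{step:compress} of Algorithm~\ref{alg:main} the level $d$ stays fixed. To lengthen the jumps we move a band of $2d-1$ diagonals
away from the main one, without computing the diagonals in between.

\begin{lemma}\label{lem:double}
Let $\ell$ be a positive multiple of $d$ with $12\delta\ell\le N$. Given the data of level~$d$ and the list $\cJ_\ell$, one can compute $\cJ_{2\ell+d}$ in
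$O((\ell\delta/d)\,\cost)$ operations, provided that the cuts used are good.
\end{lemma}
\begin{proof}
For $c=d,2d,\ldots,7\ell\delta$, we apply~\eqref{eq:HH} three times:
\begin{align*}
\cH(c+2\ell,c)&=\cH(c+2\ell,c+\ell)\,G_{c+\ell}\,\cH(c+\ell,c),\\
\cH(c'+d,c)&=\cH(c'+d,c')\,G_{c'}\,\cH(c',c)\qquad\text{for } c'=c+2\ell \text{ and } c'=c+2\ell+d.
\end{align*}
These matrices are defined since $c+2\ell+3d\le12\ell\delta\le N$. Each operand is a previous result, or comes from values of $\cJ_0$, $\cJ_d$ or~$\cJ_\ell$.

Let $2\ell+d<k<2\ell+3d$ and $c-d\le b<c$. Then $c+2\ell<b+k<c+2\ell+3d$, so that $H_k(x_b)$ is a block of one of the three results.
We thus know $H_k$ at $7\ell\delta$ distinct points. Its degree is less than $(2\ell+3d)\delta+2d\le7\ell\delta$, and we interpolate it.

There are $O(\ell\delta/d)$ products and generalized inverses. The evaluations and interpolations concern $O(dm^2)$ scalar polynomials of
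degree $O(\ell\delta)$ at $O(\ell\delta)$ points. They cost $O(dm^2\ell\delta\Lambda)=O((\ell\delta/d)\,n^2\Lambda)$.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $N\ge4d$, and let $\ell$ be a positive multiple of $d$ with $\ell\delta\le N$. Given the data of level~$d$ and the list $\cJ_\ell$, one can compute $\Phi(N,0)$ in
$O((N/\ell+\ell\delta/d)\,\cost)$ operations, provided that the cuts used are good.
\end{lemma}
\begin{proof}
Let $c_0\equiv N\bmod d$ with $d\le c_0<2d$. We compute $\cI_{2d}$ from $\cI_d$ by~\eqref{eq:HI}, and read $\cI_{c_0}$ among the block rows of these two matrices.
Write $N-d-c_0=u\ell+u'd$ with integers $u\ge0$ and $0\le u'<\ell/d$. We apply~\eqref{eq:HI} $u$ times with $a-c=\ell$, then $u'$ times with $a-c=d$, and reach $\cI_{N-d}$.
By~\eqref{eq:FI}, $\Phi(N,0)=\cF_{N-d}\,G_{N-d}\,\cI_{N-d}$.

At most $\nu=u+u'+2=O(N/\ell+\ell/d)$ cuts are used, and they are known in advance. All the matrices $\cH$ are therefore obtained beforehand, by
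evaluating $O(dm^2)$ scalar polynomials of degree $O(\ell\delta)$ at $O(\nu d)$ points. This costs $O((\ell\delta/d+\nu)\,n^2\Lambda)$, and the rest costs $O(\nu n^{\omega})$.
\end{proof}

In the following statement $n$ is arbitrary, and Algorithm~\ref{alg:main} is understood with the padding and the direct treatment of
small~$N$ described in Section~\ref{subsec:overview}.

\begin{theorem}\label{thm:main}
Let $A\in\K[x]^{n\times n}$ have degree at most $\delta\ge1$, and let $x_0,\ldots,x_{N-1}$ be distinct, with $x_{k+1}=qx_k+h$ and $q\neq0$.
Algorithm~\ref{alg:main} uses
\[
O\Bigl(\bigl(\delta\log(2n)+\sqrt{N\delta/n}\,\bigr)\bigl(n^{\omega}+n^2\log^3(2N\delta)\bigr)\Bigr)
\]
operations in $\K$, and returns $A(x_{N-1})\cdots A(x_1)A(x_0)$ with probability at least $1-4nN\log(4n)/|S|$.
If this product is invertible then, with at least the same probability, the algorithm also certifies that its output is correct.
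\end{theorem}
\begin{proof}
For $N<16\delta$ the direct product costs $O(\delta\,\cost)$. Let $N\ge16\delta$. The padding less than doubles~$n$, so that by Lemma~\ref{lem:good}
all the cuts are good with the stated probability. In the rest of the proof $n$ is the padded dimension.

By Lemmas~\ref{lem:init} and~\ref{lem:transition}, Steps~\ref{step:init} and~\ref{step:compress} cost $O(\delta\log(2n)\,\cost)$. The level~$d$ that they reach satisfies
\begin{equation}\label{eq:last}
8\delta d\le N,\qquad\text{and}\qquad d=n\ \text{ or }\ N<16\delta d .
\end{equation}
Put $s=\sqrt{N\delta/d}$. By~\eqref{eq:last}, $s\le\sqrt{N\delta/n}+4\delta$. It remains to bound the last two steps by $O(s\,\cost)$.

An iteration of Step~\ref{step:double} has $12\delta\ell\le Nd/\ell\le N$, so that Lemma~\ref{lem:double} applies. It also has $\ell\delta/d\le s$.
As $\ell$ at least doubles each time, the iterations cost $O(s\,\cost)$ in total. The final value of $\ell$ satisfies
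\[
\sqrt{Nd/(12\delta)}<\ell\le\sqrt{Nd/\delta}.
\]
The lower bound is the exit condition. The upper bound follows from $d\le N/\delta$ if there was no iteration, and from $2\ell+d\le3\ell$ and $3<\sqrt{12}$ otherwise.
Hence $N/\ell<\sqrt{12}\,s$ and $\ell\delta\le sd\le N$. By Lemma~\ref{lem:cross}, Step~\ref{step:cross} costs $O(s\,\cost)$.
These costs do not depend on $U$ and~$V$, and the same lemmas show that the output is correct when all the cuts are good.

The algorithm certifies its output when every matrix of which it takes a generalized inverse turns out to be invertible. To justify this, consider
these matrices in the order of the computation. If the cuts used before a given one are good, then the matrix at hand is the true $\cH(c,c)$, and
its invertibility shows that $c$ is good (Lemma~\ref{lem:certify}). By induction all the cuts used are good, and the output is correct.
Conversely, if $\Phi(N,0)$ is invertible and all the cuts are good, then all these matrices are invertible by Lemma~\ref{lem:certify}.
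\end{proof}

In characteristic zero, take $A=B+xC$, $x_0=n$, $\sigma(x)=x-1$ and $N=n$. Since $\omega>2$ we have $\cost=O(n^{\omega})$, and we obtain
$(B+C)(B+2C)\cdots(B+nC)$ in $O(n^{\omega}\log n)$ operations. The logarithm is there because all the levels have the same cost.
In~\cite{Vil26} the block Hankel structure makes these costs decrease.

\section{All the terms of a solution}\label{sec:terms}

The compression shows only $m$ coordinates of a solution at each time, and we now want all~$n$ of them. In~\eqref{eq:split} nothing is required of
the matrix by which we multiply on the left. We can thus carry along an arbitrary second projection, on which the computation depends linearly, and then transpose.

We use the transposition principle~\cite[Chapter~13]{BCS97} in the following form. Suppose that a linear form in $p$ variables is computed by $L$ additions, subtractions
and multiplications by known scalars. Then its $p$ coefficients can be computed in $O(L+p)$ operations, by running through the program backwards.

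\begin{lemma}\label{lem:terms}
Let $n$ be a power of two, $16\delta\le N\le n\delta$, and $v_0\in\K^n$. There is an algorithm that uses $O(\delta\log(2n)\,\cost)$ operations and,
if all the cuts of all the levels are good, returns the vectors $v_a=\Phi(a,0)v_0$ for $a\le N$.
\end{lemma}
\begin{proof}
Let $w_0,\ldots,w_{N-1}$ be row vectors of $n$ variables each. We give a linear program of length $O(\delta\log(2n)\,\cost)$ for the form $\sum_{a<N}w_av_a$,
whose scalars are computed within the same bound. The form has $nN\le n^2\delta$ variables. Transposition then gives $v_0,\ldots,v_{N-1}$, and one more step gives~$v_N$.

Interpolate the row $w(x)$ of degree less than $N\le n\delta$ with $w(x_a)=w_a$. At level~$d$, cut its coefficients into $m$ consecutive slices. This defines
$W_d\in\K[x]^{m\times n}$, of degree less than $d\delta$, such that
\begin{equation}\label{eq:slices}
w(x)=\begin{bmatrix}1&x^{d\delta}&\cdots&x^{(m-1)d\delta}\end{bmatrix}W_d(x),\qquad W_{2d}(x)=R_d(x^{\delta})\,W_d(x).
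\end{equation}
Define $\widehat H_k$, $\widehat\cO_c$, $\widehat\cH$ and $\widehat\cI_c$ as before, with $W_d$ in place of $X_d$ and with the same~$Y_d$.
Multiplying~\eqref{eq:split} on the left by $\widehat\cO_{c+d}$ gives, for a good cut $c\le N-2d$,
\begin{equation}\label{eq:hat}
\widehat\cH(c+d,b)=\widehat\cH(c+d,c)\,G_c\,\cH(c,b)\quad(d\le b\le c-d),\qquad
\widehat\cI_{c+d}=\widehat\cH(c+d,c)\,G_c\,\cI_c .
\end{equation}
On the right-hand sides only the first factor depends on~$w$.

We run Steps~\ref{step:init} and~\ref{step:compress} of Algorithm~\ref{alg:main}, and maintain $\widehat H_1,\ldots,\widehat H_{3d-1}$, $\widehat\cI_0$ and $\widehat\cI_d$ together with the data of level~$d$.
At level~$1$ they are obtained as in Lemma~\ref{lem:init}, since $\widehat H_1$ and $\widehat H_2$ have degree less than~$3\delta$.
In Algorithm~\ref{alg:transition} they are evaluated at the same points, extended by~\eqref{eq:hat}, and halved with $R_d(x^\delta)$ in place of $R_d(x)$ on the left.
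For $k<6d$ we have $\deg\widehat H^{(2d)}_k<6d\delta+2d\delta+2d\le10\delta d$, so that the same interpolation points suffice. Each level still costs $O(\delta\,\cost)$.

Since $N\le n\delta$, \eqref{eq:last} shows that the last level has $d<n$, and therefore $N<16\delta d$. The proof of Lemma~\ref{lem:cross} with $\ell=d$ provides $G_c$ and $\cI_c$ for
$c=d$ and for $c=c_0,c_0+d,\ldots,N-2d$, in $O(\delta\,\cost)$ operations. Within the same bound, \eqref{eq:hat} gives $\widehat\cI_{c+d}$ for these~$c$.
As $c_0+d<3d$, these matrices together with $\widehat\cI_0$ and $\widehat\cI_d$ contain $W_d(x_a)\Phi(a,0)$ for every $a<N$.
We multiply each of the latter on the right by $v_0$, and on the left by the row in~\eqref{eq:slices} at $x=x_a$. This gives $w_av_a$, and we add the results.

The quantities that depend on~$w$ have only been added, evaluated or interpolated at fixed points, and multiplied by matrices independent of~$w$.
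By the conventions of Section~\ref{subsec:prelim}, the program is linear.
\end{proof}

\begin{theorem}\label{thm:terms}
Let $A$ and $x_0,\ldots,x_{N-1}$ be as in Theorem~\ref{thm:main}, let $v_0,r_0,\ldots,r_{N-1}\in\K^n$, and assume $|S|\ge16nN\log(8n)$.
The vectors $v_1,\ldots,v_N$ defined by $v_{k+1}=A(x_k)v_k+r_k$ can be computed by a Las Vegas algorithm whose expected number of operations is
\[
O\bigl((\delta+N/n)\log(2n)\,\cost\bigr)\subseteq\softO\bigl(n^{\omega}\delta+n^{\omega-1}N\bigr).
\]
\end{theorem}
\begin{proof}
We split the time interval into $\lceil N/(n\delta)\rceil$ pieces of length at most $n\delta$, and treat them in order. A piece of length less than $16\delta$ is
unrolled in $O(\delta\,\cost)$ operations. It is thus enough to reach the expected cost $O(\delta\log(2n)\,\cost)$ when $16\delta\le N\le n\delta$.

We first make the recurrence homogeneous. For $0\le j<n$ let $f_j=\prod_{0\le i<j\delta}(x-x_i)$, where $x_i=\sigma^i(x_0)$ for all $i\in\mathbb Z$, and let $f$ be the column of the~$f_j$.
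Since $\sigma(x)-x_i=q(x-x_{i-1})$, we have for $j\ge1$
\[
f_j(\sigma x)=g_j(x)f_{j-1}(x),\qquad g_j=q^{j\delta}(x-x_{-1})\prod_{i=(j-1)\delta}^{j\delta-2}(x-x_i),\qquad\deg g_j=\delta .
\]
As $f_0=1$, this reads $f(\sigma x)=Z(x)f(x)$ for an $n\times n$ matrix $Z$ of degree at most~$\delta$.
Interpolate the column $r(x)$ of degree less than~$N$ with $r(x_k)=r_k$. Since $f_{j-1}$ divides $f_j$ and $\deg f_j=j\delta$, we can write $r=\Gamma f$, where
$\Gamma\in\K[x]^{n\times n}$ has degree less than~$\delta$. This is a mixed radix conversion, done by Euclidean divisions along a subproduct tree. Both $Z$ and $\Gamma$
are obtained in $O(n^2\delta\Lambda)$ operations, and
\[
\begin{bmatrix}v_{k+1}\\ f(x_{k+1})\end{bmatrix}=
\begin{bmatrix}A(x_k)&\Gamma(x_k)\\ 0&Z(x_k)\end{bmatrix}
\begin{bmatrix}v_k\\ f(x_k)\end{bmatrix},\qquad 0\le k<N .
\]
We pad this system of dimension $2n$ and apply Lemma~\ref{lem:terms}. By Lemma~\ref{lem:good}, the result is wrong with probability at most $8nN\log(8n)/|S|\le1/2$.

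The candidate vectors are then checked deterministically. Interpolate $P\in\K[x]^{n\times n}$, of degree less than~$\delta$, whose column of index $j\ge0$ takes the value $v_k$
at $x_k$ for $j\delta\le k<\min((j+1)\delta,N)$. Compute $AP$ by evaluation and interpolation at $x_0,\ldots,x_{2\delta-1}$, and evaluate each of its columns at
the points attached to that column. This gives all the products $A(x_k)v_k$ in $O(\delta\,\cost)$ operations, and we test the $N$ equations of the recurrence, starting from the given~$v_0$.
On failure we draw new matrices $U$ and~$V$. The expected number of attempts is at most two.
\end{proof}

\begin{corollary}\label{cor:ode}
Let $\K$ have characteristic zero or larger than~$N$. Let $P,M\in\K[z]^{n\times n}$ satisfy $P(0)=I$, $\deg P\le\rho$ and $\deg M<\rho$, where $\rho\ge1$.
Given $y_0\in\K^n$ and $g\in\K[[z]]^n$ modulo $z^N$, the solution of
\[
P(z)\,y'=M(z)\,y+g(z),\qquad y(0)=y_0,
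\]
can be computed modulo $z^{N+1}$ by a Las Vegas algorithm in $\softO\bigl((n\rho)^{\omega}+(n\rho)^{\omega-1}N\bigr)$ expected operations.
\end{corollary}
\begin{proof}
We denote coefficients in $z$ by subscripts, with $y_i=0$ for $i<0$. The coefficient of $z^k$ in the equation gives
\[
(k+1)\,y_{k+1}=\sum_{j=0}^{\rho-1}\bigl(M_j-(k-j)P_{j+1}\bigr)\,y_{k-j}+g_k .
\]
The columns $v_k=k!\,(y_k,\ldots,y_{k-\rho+1})\in\K^{n\rho}$ thus satisfy $v_{k+1}=A(k)v_k+k!\,(g_k,0,\ldots,0)$. Here $A(x)$ has the blocks $M_j-(x-j)P_{j+1}$ in its
first block row, the blocks $(x+1)I$ on its block subdiagonal, and zeros elsewhere. We apply Theorem~\ref{thm:terms} with $\delta=1$, in an extension of $\K$ if necessary, and divide by the factorials.
\end{proof}

For bounded~$\rho$, the first $n$ terms of a series solution are thus obtained in $\softO(n^{\omega})$ expected operations, as they are for constant coefficients.
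The corollary pays for the degree through the dimension. We leave open whether the bound $\softO(n^{\omega}\rho+n^{\omega-1}N)$ can be reached for differential systems.

\end{document}
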